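# Exact Limits of Direction- and Position-Dependent Gains in Passivity-based Admittance Control under Unknown Environmental Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The admittance controller of Kim et al. returns its control input, through the inverse of a gain $K$, to a nominal model with inertia $M_n$. This paper determines how far their results extend beyond a constant scalar gain. Their stability theorem is stated for diagonal gains, but every nonscalar diagonal gain violates it for suitable inertias. We then keep their nominal model and allow any deterministic causal controller that is $\mathcal L_2$ stable with all passive environments of finite stored energy. Under a positivity condition on the damping, the velocity error can be made arbitrarily small on every bounded class of motions, regardless of the contact force, if and only if $KM_n$ is a Killing tensor of $M_n$. Otherwise, this is possible below an explicit critical speed and impossible above it. With no speed limit, the least relative velocity error is computed exactly in three cases. For a scalar gain that varies by a factor $\kappa$ over a geodesically connected workspace, it equals $(\kappa-1)/(\kappa+1)$. Scaling up the gain changes none of these limits.

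## I. Introduction

Powered exoskeletons let a worker move a load while feeling only a fraction of it. In the controller of Kim et al. [1], that fraction is set by a gain $K$. The control input is fed back through $K^{-1}$ to a nominal model, which the robot is asked to follow. The stability theorem of [1] is stated for diagonal $K$, while its model shaping and performance theorems treat scalar $K$.

Applications call for more general gains. A designer may want different amplification in different directions [2], or strong amplification while carrying a load and weak amplification near a worktable. This paper identifies the gains that can be realized accurately and stably, and bounds the error caused by the others.

The answer is geometric. Accuracy at all speeds requires the amplified kinetic energy $\frac12\dot q^TKM_n\dot q$ to be conserved by the undamped, unforced nominal motion. Otherwise, an environment can lead the robot around a closed path and gain energy on every lap. The controller can stop this only by departing from the nominal motion. We bound the necessary departure from below, and construct controllers that meet the bound in the cases listed in Section IV without using the robot model.

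Section II gives the specification and reviews earlier work. Section III examines the original controller. Section IV states the main results, and Section V proves them. Section VI applies them to upper-limb robots, and Section VII concludes.

## II. Problem Statement and Related Work

### A. Problem Statement (controller specification)

The configuration $q$ lies in a connected open workspace $\Omega\subseteq\mathbb R^n$, and trajectories are considered while they remain in $\Omega$. Write $v=\dot q$, $w=\dot q_n$ and $e_{nr}=q_n-q$. The real and nominal dynamics of [1] are

$$M(q)\dot v+C(q,v)v=\tau_a+\tau_h+\tau_e,\tag{1}$$

$$M_n(q)\dot w+(C_n(q,v)+D_n)w=\tau_h-K^{-1}\tau_a,\tag{2}$$

with $v=w=e_{nr}=0$ initially. Here $\tau_a$ is the control input, $\tau_h$ is the measured operator force, and $\tau_e$ is the unmeasured environmental force. The matrices $C$ and $C_n$ are in Christoffel form.

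We allow $K$ and $D_n$ to depend on $q$. All data are smooth, and $M,M_n,D_n$ are symmetric positive definite. The matrices $M_n,D_n,K$, their inverses and their first derivatives are bounded on $\Omega$, and $I+K$ is invertible. Velocities are measured by $\langle a,b\rangle=a^TM_nb$ and $|a|^2=\langle a,a\rangle$, and $|\cdot|$ also denotes the induced matrix norm. Euclidean norms are written $\|\cdot\|$.

If $e_{nr}\equiv0$, then

$$M_n\dot v+(C_n+D_n)v=\tau_h+K^{-1}(\tau_h+\tau_e-M\dot v-Cv).\tag{3}$$

The operator then feels the nominal model, together with the real robot and its load reduced by $K^{-1}$.

A *controller* is any deterministic causal rule that produces a locally bounded $\tau_a$ from the histories of $q$, $v$ and $\tau_h$. It may be nonlinear, adaptive or switched, and it may know $M$. It need not integrate (2), which serves to define the error.

An environment is *passive with initial energy $E_0$* if $\int_0^tv^T\tau_e\le E_0$ for all motions and all $t$. This covers friction, and gravity with a potential bounded below. Two requirements are imposed on the controller.

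- **Stability.** There is a $\gamma$ such that, for all passive environments, operator forces and times,
$$\int_0^t(\|v\|^2+\|w\|^2)\le\gamma\Big(E_0+\int_0^t\|\tau_h\|^2\Big).\tag{4}$$
- **Accuracy.** With every passive environment, as long as the motion has satisfied
$$|v|\le V,\qquad \|v\|,\ \|\dot v\|,\ \|\tau_h\|\le L,\tag{5}$$
the error satisfies
$$|\dot e_{nr}|\le\eta|v|+\delta.\tag{6}$$

For $E_0=0$, (4) is the conclusion of [1, Theorem 1]. Our lower bounds use a positive $E_0$, which can be arbitrarily small. Note that (5) places no bound on the contact force.

**Definition 1 (Error floor).** A number $\eta\ge0$ is *attainable at speed* $V\in(0,\infty]$ if, for all $L,\delta>0$, some controller meets both requirements. The infimum of the attainable numbers is $\eta^*(V)$. We write $\eta^*=\eta^*(\infty)$.

### B. Related Work

The necessity of passivity for stability with all passive environments goes back to Colgate and Hogan [3]. Stramigioli [4] gave a nonlinear argument that uses a lossless modulated storage element. Lemma 2 borrows that device and combines it with an estimate of the work that an error of size (6) can remove.

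Scalar power scaling together with kinematic scaling is standard in passive teleoperation [5], and one of our optimal controllers is of this type. In variable admittance control, the condition $\dot M\le2D$ and energy tanks are used to ensure passivity [6]. Recent schemes limit parameter changes online [7], [8]. The inequality that defines our critical speed is a position-dependent form of the condition in [6]. Those works certify particular designs, whereas we show that no controller can exceed the threshold, with or without a tank.

Gyroscopic compensation is taken from kinetic energy shaping [9]. Killing tensors are classical; see [10]. We know of no earlier characterization of the realizable gains by Killing tensors, or computation of the error floors below.

## III. Original Admittance Controller

The control input of [1] is

$$\tau_a=K(\dot e_{nr}+K_Pe_{nr}),\tag{7}$$

with constant positive diagonal $K$ and $K_P$.

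*Motivating example:* Let a wall hold the robot still while the operator applies a constant force. By (2) and (7), $e_{nr}\to K_P^{-1}\tau_h$, whatever $K$ is. The $O(1/K)$ estimate of [1, Theorem 3] is therefore not uniform over environments. Its constants depend on the contact force, which here grows with $K$. ∎

A second limitation concerns stability.

**Theorem 1 (Nonscalar gains).** *Let $K$ and $K_P$ be constant positive diagonal matrices, with $K$ not a multiple of $I$, and let $D_n$ be constant. There are constant inertias $M,M_n$ for which (1), (2) and (7), with $\tau_e=0$ and $\Omega=\mathbb R^n$, have an exponentially growing response to a bounded operator force of finite duration. In particular, $(v,w)\notin\mathcal L_2$.*

*Proof:* Given in Section V-A.

Thus [1, Theorem 1] needs an additional hypothesis. Its passivity argument is valid for scalar $K$, which is the case used in all experiments of [1]. The next section asks whether another control law can handle other gains.

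## IV. Limits of Passivity-based Admittance Control

### A. Preliminaries

Let $P=KM_n$, and let $\partial_u$ denote the derivative with respect to $q$ in the direction $u$. If $P$ is symmetric throughout $\Omega$, define the cubic form

$$\Phi(q,u)=\tfrac12u^T(\partial_uP)u-u^TKC_n(q,u)u.\tag{8}$$

This is the rate of change of $\frac12v^TPv$ along the geodesic motion $M_n\dot v+C_nv=0$. The matrix $P$ is a *Killing tensor* of $M_n$ if it is symmetric and $\Phi\equiv0$.

For symmetric $P$, the *critical speed* is

$$V^*=\inf_{q\in\Omega,\ |u|=1}\frac{u^TKD_nu}{|\Phi(q,u)|},\tag{9}$$

where a positive number divided by zero is $\infty$. If $P$ is nonsymmetric somewhere, set $V^*=0$.

### B. A family of model-free controllers

The controllers below separate the amplification $K$ from the coupling gain $\lambda$. Choose a smooth, symmetric, uniformly positive definite matrix $H(q)$ that is bounded together with its first derivatives. Put $A=P^{-T}H$, and define the vector $\beta(q,w)$ by

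$$u^T\beta=w^T\big(\tfrac12\partial_uH-HM_n^{-1}C_n(q,u)\big)w\quad\text{for all }u.\tag{10}$$

Fix $k_P>0$, $\lambda\ge1$ and a trip speed $W\in(0,\infty]$. The controller has two steps.

1. Integrate (2) and $\dot\zeta=z$, where $z=Aw-v$ and $\zeta(0)=0$.
2. Apply
$$\tau_a=\lambda(z+k_P\zeta)-\beta(q,w).\tag{11}$$
If $|w|$ ever reaches $W$, apply $\tau_a=-v$ from then on.

For constant scalar $K$, the choice $H=P$, $\lambda=K$, $W=\infty$ recovers (7) with $K_P=k_PI$.

**Lemma 1 (Stability and accuracy).** *Suppose that, for some $c>0$,*

$$w^THM_n^{-1}D_nw-(Aw)^T\beta\ge c\|w\|^2\quad\text{whenever }|w|\le W.\tag{12}$$

*Then the controller is stable. For each $L$ there is a constant $B$, independent of $M$ and the environment, with the following property. For all large $\lambda$, under (5) and until a trip,*

$$\|z\|+\|\zeta\|\le\frac B\lambda,\qquad |\dot e_{nr}|\le\Big(\sup_\Omega|I-H^{-1}P^T|\Big)|v|+\frac B\lambda.\tag{13}$$

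*Proof:* Given in Section V-B.

### C. Limits for all controllers

**Theorem 2 (Critical speed).** *Assume that $KD_n+D_nK^T$ is uniformly positive definite. Then*

$$\eta^*(V)=0\ \text{ if }V<V^*,\qquad \eta^*(V)>0\ \text{ if }V>V^*.$$

*Moreover, $\eta^*=0$ if and only if $KM_n$ is a Killing tensor of $M_n$.*

*In the Killing case, the controller with $H=P$ and $W=\infty$ gives $\|e_{nr}\|+\|\dot e_{nr}\|=O(1/\lambda)$ under (5), uniformly in time, in $M$ and in the environment. Even without (5), it satisfies*

$$\|e_{nr}(t)\|^2+\int_0^t\|\dot e_{nr}\|^2\le\frac B\lambda\Big(E_0+\int_0^t\|\tau_h\|^2\Big).\tag{14}$$

*Proof:* Given in Section V-D.

The damping assumption holds, for example, when $K$ is a positive scalar function, or when $K$ and $D_n$ are both positive diagonal.

*Revisiting the motivating example:* A robot held by a wall under a constant push satisfies (5). For every Killing gain covered by Theorem 2, the error at the wall is now $O(1/\lambda)$. Hence the linear performance law of [1] extends to these gains, uniformly in the contact force. ∎

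The next statement settles the gain class considered in [1].

**Corollary 1 (Diagonal gains).** *Under the assumption of Theorem 2, let $K$ be constant, positive and diagonal, and group the coordinates that have equal gains. Then $\eta^*=0$ if and only if $M_n$ is block diagonal with respect to these groups and each block has zero derivative with respect to the coordinates of the other groups.*

*Proof:* Given in Section V-D.

In other words, different gains can be given only to inertially independent parts of the nominal model. The last theorem gives the exact cost of three other choices.

**Theorem 3 (Performance limit).**

*(a) Let $K=k(q)I$ with $k>0$, and put $\kappa=\sup k/\inf k$. If any two points of $\Omega$ are joined by a geodesic of $M_n$ within $\Omega$, then*
$$\eta^*=\frac{\kappa-1}{\kappa+1}.$$

*(b) Let $K$ be constant, positive and diagonal, with condition number $\kappa$. For every isotropic inertia $M_n=m(q)I$, we have $\eta^*\le(\kappa-1)/(\kappa+1)$. Equality holds for some functions $m$ that are arbitrarily close to $1$ in the uniform norm.*

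*(c) Let $K$ be constant, positive and diagonal, let $M_n$ be constant, and let $D_n=dM_n$ with constant $d>0$. Then, with $G=M_n^{1/2}KM_n^{-1/2}$,*
$$\eta^*=\min_{S=S^T}\|I-SG\|.$$
*For $n=2$, $K=\operatorname{diag}(k_1,k_2)$ and $M_n=(m_{ij})$, this gives*
$$\eta^*=\sin\theta,\qquad\theta=\arctan\left(\frac{|m_{12}|}{\sqrt{\det M_n}}\cdot\frac{|k_1-k_2|}{k_1+k_2}\right).\tag{15}$$

*Proof:* Given in Section V-E.

**Remark 1.** Neither $V^*$ nor the values in Theorem 3 change when $K$ is multiplied by a positive constant. The contact forces used in the lower bounds may grow with that constant, as they do in the motivating example. The theorems do not exclude accurate motion under a fixed bound on the load. ∎

## V. Theoretical Derivation

Below, $B$ denotes a constant that may change from line to line, and $\mathsf e_i$ is the $i$th coordinate vector.

### A. Nonscalar Gains (Proof of Theorem 1)

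Order the coordinates so that $k_1\ne k_2$. Put $\bar k=(k_1+k_2)/2$ and $F=\mathsf e_1\mathsf e_2^T+\mathsf e_2\mathsf e_1^T$. For small $a>0$, the matrices

$$X=(KK_P)^{-1}+aF,\qquad Y=K_P^{-1}-a\bar kF$$

are symmetric positive definite, and

$$Z:=(XK+Y)K_P=2I+aF(K-\bar kI)K_P.$$

The last term has only two nonzero entries, in positions $(1,2)$ and $(2,1)$, and they have opposite signs. Hence $Z$ has a pair of simple nonreal eigenvalues. Adding a small multiple of $I$ to $Y$ preserves this property and makes $Y-X$ invertible.

Take $M=\epsilon^{-2}X^{-1}$ and $M_n=\epsilon^{-2}Y^{-1}$. In the time $\epsilon t$ and the state $(e_{nr},\dot e_{nr}/\epsilon,w/\epsilon)$, the closed loop is linear, with coefficients continuous in $\epsilon$. At $\epsilon=0$ it consists of

$$e_{nr}''=-Ze_{nr}+(Y-X)\tau_h$$

and $n$ integrators that do not feed back. The displayed subsystem is controllable, and its eigenvalues are the square roots of the eigenvalues of $-Z$. So the loop has a simple, controllable eigenvalue with positive real part. This persists for small $\epsilon>0$.

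A bounded input of finite duration excites that mode, after which the state grows exponentially. If $v,w$ were in $\mathcal L_2$, then $e_{nr}=O(\sqrt t)$, and the integral of the squared state would grow only polynomially. This is a contradiction. ∎

### B. Stability and Accuracy (Proof of Lemma 1)

Let $E(t)=E_0-\int_0^tv^T\tau_e\ge0$ and

$$U=\tfrac12v^TMv+\tfrac12w^THw+\tfrac12\lambda k_P\|\zeta\|^2+E.$$

By (2) and (10),

$$\tfrac{d}{dt}\tfrac12w^THw=v^T\beta-w^THM_n^{-1}D_nw+w^THM_n^{-1}\tau_h-(Aw)^T\tau_a.$$

Add the energy balance of (1), substitute $v=Aw-z$, and use (11) and (12). Before a trip, this gives

$$\dot U\le-\lambda\|z\|^2-c\|w\|^2+(Aw-z+M_n^{-1}Hw)^T\tau_h.$$

By Young's inequality, with $B$ independent of $\lambda\ge1$,

$$U(t)+\tfrac12\int_0^t(\lambda\|z\|^2+c\|w\|^2)\le E_0+B\int_0^t\|\tau_h\|^2.\tag{16}$$

This proves (4) until a trip. After a trip,

$$\tfrac d{dt}\big(\tfrac12v^TMv+E\big)=-\|v\|^2+v^T\tau_h,\qquad\tfrac d{dt}\tfrac12|w|^2=-w^TD_nw+w^T(\tau_h+K^{-1}v).$$

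At the trip time, both energies are at most $BU$, which is bounded by (16). Applying Young's inequality to the first identity and then to the second completes the proof of (4).

For accuracy, put $\sigma=z+k_P\zeta$. Since $\dot\zeta=-k_P\zeta+\sigma$, on each initial time interval we have $k_P\|\zeta\|\le\sup\|\sigma\|$ and $\|z\|\le2\sup\|\sigma\|$. As long as $\|\sigma\|\le1$ and (5) holds, $w=A^{-1}(v+z)$ is therefore bounded, and

$$\dot\sigma=-\lambda P^{-T}HP^{-1}\sigma+r,\qquad\|r\|\le B.$$

This bound does not involve $\lambda$, $M$ or $\tau_e$. The matrix $P^{-T}HP^{-1}$ is uniformly positive definite and $\sigma(0)=0$, so $\|\sigma\|\le B/\lambda$. For large $\lambda$, the level $\|\sigma\|=1$ is thus never reached. Finally,

$$\dot e_{nr}=(H^{-1}P^T-I)v+A^{-1}z,$$

which gives (13). ∎

### C. A Lower Bound from Closed Paths

For a vector $x$ along a motion, write $\nabla_tx=\dot x+M_n^{-1}C_n(q,v)x$. Since $\dot M_n=C_n+C_n^T$, this derivative obeys the product rule for $\langle\cdot,\cdot\rangle$. Define

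$$p=K^Tv,\qquad y=\nabla_tp-M_n^{-1}D_np.$$

Both depend only on the motion $q(\cdot)$. Multiplying (2) by $p^T$ gives the power supplied by an arbitrary controller:

$$v^T\tau_a=p^T\tau_h-\tfrac d{dt}\langle p,w\rangle+\langle y,w\rangle.\tag{17}$$

A *cycle* is a smooth periodic motion in $\Omega$, and $\oint$ denotes the time integral over one period.

**Lemma 2.** *For every cycle, provided the denominators are nonzero,*

$$\eta^*(V)\ge\frac{\oint\langle v,y\rangle}{\oint|v||y|}\quad\text{if }\max|v|\le V,\qquad\quad \eta^*\ge\rho:=\frac{\oint\langle v,\nabla_tp\rangle}{\oint|v||\nabla_tp|}.\tag{18}$$

*Proof:* Running a cycle $r$ times faster multiplies $v$ and $p$ by $r$, and $\nabla_tp$ by $r^2$. The second bound therefore follows from the first as $r\to\infty$.

Let $\eta\ge0$ be smaller than the first ratio. Choose $\delta>0$ so that

$$f:=\langle v,y\rangle-(\eta|v|+\delta)|y|$$

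has $\oint f>0$.

*The test signals.* Start from rest at a point where the cycle has nonzero velocity. Follow the cycle at a rate that increases smoothly and strictly from $0$ to $1$ on $[0,1]$, and equals $1$ afterwards. Along this motion, define

$$g(t)=-\tfrac12v^TMv-|p|\big((1+\eta)|v|+\delta\big)+\int_0^tf.$$

The function $g$ is continuous, vanishes at $0$, and tends to $+\infty$. Fix any $E_0>0$. Since $v\neq0$ for small $t>0$, there is a $\Lambda>0$ such that

$$g(t)+\Lambda\int_0^{\min(t,1)}\|v\|^2\ge-E_0/2\quad\text{for all }t.$$

Set $\tau_h=\Lambda(I+K)^{-1}v$ on $[0,1]$ and $\tau_h=0$ afterwards. Choose $L$ so that (5) holds for all time. None of these choices depends on the controller.

*The energy balance.* Feed the test signals to any controller. They determine $\tau_a$, then $w$ through (2), and then a force $\tau_e^\circ$ through (1). By (17), the function $E(t)=E_0-\int_0^tv^T\tau_e^\circ$ satisfies

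$$E(t)=E_0-\tfrac12v^TMv-\langle p,w\rangle+\int_0^t\langle y,w\rangle+\Lambda\int_0^{\min(t,1)}\|v\|^2.$$

Hence $E\ge E_0/2$ as long as (6) has held. By continuity, there are two cases:

1. Inequality (6) always holds, and $E>0$ on $[0,\infty)$.
2. $E>0$ on a compact initial interval that contains a violation of (6).

*The environment.* Put $a(t)=\tau_e^\circ(t)/\sqrt{2E(t)}$ on the interval just obtained, and $a=0$ afterwards. Consider the environment with scalar state $x$ given by

$$\tau_e=x\,a(t),\qquad\dot x=-a(t)^Tv,\qquad x(0)=\sqrt{2E_0}.$$

For every input $v$, it satisfies $\frac d{dt}\frac12x^2=-v^T\tau_e$. It is therefore passive with initial energy $E_0$. With $x=\sqrt{2E}$, the test motion is a closed-loop trajectory on the interval.

In case 1, $v\notin\mathcal L_2$, so stability fails. In case 2, accuracy fails. Thus $\eta$ is not attainable. ∎

**Remark 2 (A mechanical realization).** The environment above is time-varying and depends on the controller. If a moving initial state is allowed, one fixed frictionless mechanism exhibits the obstruction for all controllers.

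Let $\psi$ be a cycle with $\rho>\eta$, and fix $\delta$. Couple the robot to a flywheel of angle $s$ and inertia $J$ through the constraint $q=\psi(s)$. Take $\tau_h=0$ and $s(0)=0$, and put

$$\hat m=\psi'^TM\psi',\qquad\hat p=K^T\psi',\qquad\Pi=(J+\hat m)\dot s+\langle\hat p,w\rangle.$$

Lagrange's equation and (2) give

$$\dot\Pi=\tfrac12\hat m'\dot s^2+\dot s\langle\nabla_s\hat p,w\rangle-\hat p^TD_nw.$$

If (6) holds and $\dot s\ge1$, then $|\Pi-J\dot s|\le B\dot s$ and $\dot\Pi\ge h(s)\dot s^2-B\dot s$, with $B$ independent of $J$. Here

$$h=\tfrac12\hat m'+\langle\psi',\nabla_s\hat p\rangle-\eta|\psi'||\nabla_s\hat p|$$

is periodic with mean $\bar h>0$. For large $J$ and $\dot s$, it follows that $J\,d\ln\Pi/ds\ge h-\bar h/2$.

Integrating, for large $J$ and $\dot s(0)$ we obtain $\dot s\ge\frac12\dot s(0)e^{\bar hs/(2J)}$, which also keeps $\dot s$ in the required range. Since $\int_0^\infty ds/\dot s<\infty$, either (6) fails or the flywheel speed becomes infinite in finite time. ∎

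### D. Critical Speed (Proof of Theorem 2 and Corollary 1)

*Below the critical speed.* Suppose that $P$ is symmetric. The matrix $N=M_n^{-1}D_n$ has positive eigenvalues, and $PN+N^TP=KD_n+D_nK^T>0$. By Lyapunov's theorem $P>0$, and this is uniform because $P^{-1}$ is bounded.

We may therefore take $H=P$. Then $A=I$, $\zeta=e_{nr}$, and the left side of (12) equals

$$w^TKD_nw-\Phi(q,w).$$

If $P$ is a Killing tensor, (12) holds with $W=\infty$. Lemma 1 gives $\eta^*=0$ and the $O(1/\lambda)$ estimate, while (16) gives (14).

If $V<V^*<\infty$, choose $W\in(V,V^*)$. By (9) and homogeneity, $|\Phi(q,w)|\le(W/V^*)\,w^TKD_nw$ for $|w|\le W$, so (12) holds. Under (5) and for large $\lambda$, we have $|w|\le V+B/\lambda<W$. No trip occurs, and (13) gives $\eta^*(V)=0$.

*Above the critical speed.* By Lemma 2, it suffices to find a cycle with $|v|\le V$ for which

$$\oint\langle v,y\rangle=-\oint v^T(P\dot v+KC_nv+KD_nv)\tag{19}$$

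is positive. The equality follows from integration by parts.

Suppose first that $P(q_0)$ is nonsymmetric. Choose vectors $a,b$ with $b^TP(q_0)a>a^TP(q_0)b$ and $|a|+|b|<V$ at $q_0$. On the cycle

$$q=q_0+r\big(a\cos(t/r)+b\sin(t/r)\big),$$

expression (19) equals $\pi\big(b^TP(q_0)a-a^TP(q_0)b\big)+O(r)$. For small $r$, this is positive and $|v|\le V$.

Suppose next that $P$ is symmetric everywhere. Then (19) equals $\oint(\Phi(q,v)-v^TKD_nv)$. Since $V>V^*$ and $\Phi$ is cubic, there are $q_0$ and $u$ with $|u|<V$ and $\Phi(q_0,u)>u^TKD_nu$. Both inequalities persist on a short segment through $q_0$ in the direction $u$.

Traverse this segment with velocity $u$, using smooth starting and stopping ramps of duration $\epsilon$. Return at a speed of order $\epsilon$. The integrand contains no acceleration, so the ramps and the return contribute $O(\epsilon)$. The integral is therefore positive for small $\epsilon$.

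Finally, $V^*<\infty$ whenever $P$ is not a Killing tensor, so in that case $\eta^*>0$. ∎

*Diagonal gains.* For constant diagonal $K$, symmetry of $P$ means $(k_i-k_j)(M_n)_{ij}=0$. This says that $M_n$ is block diagonal. Let group $\alpha$ have block $M_\alpha$, gain $k_\alpha$ and velocity $u_\alpha$. Using $C_n(q,u)u=(\partial_uM_n)u-\frac12\operatorname{grad}_q(u^TM_nu)$ in (8), we obtain

$$\Phi=\tfrac12\sum_\alpha\sum_{i\notin\alpha}(k_i-k_\alpha)\,u_i\,u_\alpha^T\frac{\partial M_\alpha}{\partial q_i}u_\alpha.$$

Different pairs $(\alpha,i)$ contribute different monomials in $u$. Hence $\Phi\equiv0$ exactly when all the displayed derivatives vanish. ∎

### E. Performance Limit (Proof of Theorem 3)

*Upper bounds in (a) and (b).* Let $k_-$ and $k_+$ be the infimum and supremum of the eigenvalues of $K$. Take $H=\bar kM_n$ with $\bar k=(k_-+k_+)/2$. Skew symmetry of $\partial_uM_n-2C_n(q,u)$ gives $\beta=0$, so (12) holds with $W=\infty$. In both cases,

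$$\sup_\Omega|I-H^{-1}P^T|=\sup_\Omega|I-K/\bar k|=\frac{\kappa-1}{\kappa+1},$$

and Lemma 1 applies.

The matching cycles accelerate where the gain is low, coast with $\nabla_tp=0$, and brake where the gain is high.

**Lemma 3.** *Let $\psi(\xi)$ be a smooth compact arc in $\Omega$ along which $\hat p=K^T\psi'$ satisfies $\nabla_\xi\hat p=0$ and $|\hat p|=1$. Suppose that $\hat p=k_1\psi'$ at the start and $\hat p=k_2\psi'$ at the end, where $0<k_1<k_2$. Then $\eta^*\ge(k_2-k_1)/(k_2+k_1)$.*

*Proof:* Take $q=\psi(\xi(t))$. Let $\dot\xi$ rise monotonically from $0$ to $1$ within parameter distance $\epsilon$ of the start, remain at $1$, and fall monotonically to $0$ within distance $\epsilon$ of the end. Then $v=\dot\xi\psi'$ and $\nabla_tp=\ddot\xi\hat p$.

On the two ramps, $\int\dot\xi\ddot\xi$ equals $\frac12$ and $-\frac12$. At the two endpoints, $\langle\psi',\hat p\rangle=|\psi'|$ equals $1/k_1$ and $1/k_2$.

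Close the cycle with a fixed return motion slowed by the factor $\epsilon$. All velocity profiles are chosen flat at the stops, so the cycle is smooth. The return contributes $O(\epsilon^2)$ to both integrals in $\rho$. As $\epsilon\to0$,

$$\rho\to\frac{1/k_1-1/k_2}{1/k_1+1/k_2},$$

and Lemma 2 finishes the proof. ∎

*Lower bound in (a).* Assume $\kappa>1$. Take a geodesic from a point where $k$ is close to $k_-$ to a point where it is close to $k_+$. Parametrize it so that $|\psi'|=1/k$. Then $\hat p$ is the unit tangent of a geodesic, so $\nabla_\xi\hat p=0$. Lemma 3 gives the bound in the limit.

*Equality in (b).* Assume $\kappa>1$, and order the coordinates so that $k_1=k_-$ and $k_2=k_+$. Let $Q$ be the rotation by $\pi/2$ in their plane. For small $r$, the ellipse

$$\psi(\xi)=q_0+rK^{-1}\big(\mathsf e_1\sin(\xi/r)-\mathsf e_2\cos(\xi/r)\big)$$

lies in $\Omega$. Along it, $\hat p=\mathsf e_1\cos(\xi/r)+\mathsf e_2\sin(\xi/r)$, so $\hat p'=Q\hat p/r$.

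Choose a smooth function $\phi$ such that, on the ellipse,

$$\phi=0,\qquad\nu:=\operatorname{grad}\phi=\frac{Q\psi'}{r\|\psi'\|^2}.$$

Such a function exists because the prescribed gradient is normal to the ellipse. Cutting it off in a thin tubular neighborhood makes it compactly supported and uniformly as small as desired.

Set $M_n=e^{2\phi}I$. On the ellipse, the Christoffel formula gives

$$M_n^{-1}C_n(\psi,\psi')\hat p=(\nu^T\psi')\hat p+(\nu^T\hat p)\psi'-(\psi'^T\hat p)\nu=-Q\hat p/r.$$

The last equality follows by expanding $Q\hat p$ in the orthogonal basis $\psi',Q\psi'$ of the plane. Thus $\nabla_\xi\hat p=0$ and $|\hat p|=1$. Lemma 3 applies to the arc $0\le\xi\le\pi r/2$.

*Upper bound in (c).* Let $S$ attain the minimum, and call its value $\mu$. Since $G$ has positive eigenvalues, the equation $S_0G+G^TS_0=I$ has a symmetric solution. A small positive multiple of $S_0$ shows that $\mu<1$. Consequently $SG+G^TS>0$, and Lyapunov's theorem gives $S>0$.

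Take $H=M_n^{1/2}S^{-1}M_n^{1/2}$. Then $\beta=0$, the left side of (12) is $d\,w^THw$, and $|I-H^{-1}P^T|=\|I-SG\|=\mu$. Lemma 1 gives $\eta^*\le\mu$.

*Lower bound in (c).* Assume $\mu>0$, and put $R=I-SG$. By duality of the spectral and nuclear norms, there is a matrix $Y$ of nuclear norm $1$ that is orthogonal to $\{S'G:S'=S'^T\}$ and satisfies

$$\operatorname{tr}(Y^TR)=\operatorname{tr}Y=\mu.$$

The orthogonality condition says that $YG^T$ is skew-symmetric.

Write a singular value decomposition $Y=\sum_i\sigma_ia_ib_i^T$, with $\sigma_i>0$ and $\sum_i\sigma_i=1$. Since $\sum_i\sigma_ia_i^TRb_i=\mu=\|R\|$, we have $Rb_i=\mu a_i$ for each $i$.

Let $\Sigma=\sum_i\sigma_ib_ib_i^T$, and let $\mathcal E$ be its range. Then $R\Sigma=\mu Y$, and $\|Ru\|=\mu\|u\|$ for $u\in\mathcal E$. With $X=G^{-1}R$, the matrix

$$X\Sigma=\mu\,G^{-1}(YG^T)G^{-T}$$

is skew-symmetric and nonzero. The identity $X\Sigma=-\Sigma X^T$ shows that $X$ preserves $\mathcal E$. On $\mathcal E$, it is similar through $\Sigma^{1/2}$ to a nonzero skew-symmetric matrix. Hence $\dot u=Xu$ has a nonconstant sinusoidal solution in $\mathcal E$ with mean zero.

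After scaling, $v=M_n^{-1/2}u$ is the velocity of a cycle in $\Omega$. Along it, $G\dot u=Ru$ and $u=Ru+SGu$. Therefore

$$\langle v,\nabla_tp\rangle=u^TG\dot u=\mu^2\|u\|^2+\tfrac d{dt}\tfrac12(Gu)^TS(Gu),\qquad|v||\nabla_tp|=\mu\|u\|^2.$$

So $\rho=\mu$, and Lemma 2 gives $\eta^*\ge\mu$.

For $n=2$, the matrices $Y$ with $YG^T$ skew-symmetric are the multiples of $QG^{-T}$. Dividing the absolute trace of this matrix by its nuclear norm gives

$$\mu=\frac{|G_{12}-G_{21}|}{\sqrt{(\operatorname{tr}G)^2+(G_{12}-G_{21})^2}}.$$

Here $\operatorname{tr}G=k_1+k_2$. Also $G-G^T=M_n^{-1/2}(M_nK-KM_n)M_n^{-1/2}$, so $|G_{12}-G_{21}|=|m_{12}||k_1-k_2|/\sqrt{\det M_n}$. This proves (15). ∎

## VI. Consequences for Powered Upper-Limb Control

### A. Task Space Control

The exoskeleton in [1] uses the Cartesian parameters $M_n=5I$ kg and $D_n=20I$ kg/s, with $K=1000I$. Suppose the gain is replaced by a schedule $k(q)I$ on a convex workspace. Then $\Phi=\frac12(\partial_uk)|u|^2$, and the critical speed in Euclidean units is

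$$\frac{8\ \mathrm s^{-1}}{\sup\|\operatorname{grad}\ln k\|}.$$

To lower the gain from $1000$ to $10$ and retain arbitrarily small error up to $1$ m/s, the transition zone must be at least $(\ln100)/8\approx0.58$ m wide. This applies to every stable controller. With no speed limit, the error floor of a schedule with this range is $99/101$.

Some position-dependent gains have no such limit. On a bounded workspace, fix a vector $a$ and constants $k_0,k_1>0$, and take

$$K(q)=k_0I+k_1(a\times q)(a\times q)^T.$$

Angular momentum about the axis $a$ is conserved in uniform straight motion, so $KM_n$ is a Killing tensor. Extra assistance for swinging a load about this axis therefore has zero error floor, however large $k_1$ is.

### B. Joint Space Control

For $M_n=\begin{pmatrix}2&1\\1&1\end{pmatrix}$, $D_n=dM_n$ and $K=\operatorname{diag}(k,3k)$, equation (15) gives $\eta^*=1/\sqrt5\approx0.45$ for every $k>0$.

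A base joint can nevertheless be given its own gain. If $M_n(q)$ does not depend on the base angle $q_1$, the momentum $\mathsf e_1^TM_nv$ is conserved along geodesics. With $D_n=dM_n$ and $k_0,k_1>0$, Theorem 2 gives $\eta^*=0$ for

$$K(q)=k_0I+k_1M_n(q)\,\mathsf e_1\mathsf e_1^T.$$

This gain is in general neither diagonal nor symmetric.

Such choices depend on special structure in the nominal model. For $n\ge2$ and $r\ge2$, a generic $C^r$ metric on a disc in $\mathbb R^n$ has no rank-two Killing tensors other than its constant multiples [10, Corollary 3]. For a nominal inertia with this property, Theorem 2 leaves only the constant scalar gains used in the experiments of [1].

## VII. Conclusion

The stability theorem of [1] does not hold for general diagonal gains. Under the damping condition of Theorem 2, stability and arbitrarily small error in unknown contact can be combined at all speeds exactly when $KM_n$ is a Killing tensor. For these gains, a gyroscopic correction and a separate coupling gain give a linear performance law that is uniform in the contact force. For the other gains, there is a critical speed, possibly zero, that no deterministic causal controller can improve.

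The error floor without a speed limit was computed for the cases in Theorem 3. Its value for general data, and at finite speeds $V\ge V^*$, remains open. The analysis uses the rigid continuous-time model of [1] and treats the operator force as an external input. No experiments were performed.
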